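# Rademacher Complexity Lower Bounds for Processes with Dependent Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how far the complexity term of Rademacher bounds for stationary $\beta$-mixing samples can be reduced when the inputs are i.i.d. and the labels are binary. The labels may depend on each other and on past and future inputs. For every such process and every class of $[0,1]$-valued functions, we prove that the expected generalization gap on $m$ points is at least half that of $m$ i.i.d. points, minus $O(\sqrt{a/m}+\beta(a))$, for any lag $a$. We also prove a matching upper bound. Thus, the relevant sample size is $m$, and not the number $m/2a$ of independent blocks. The leading constant becomes exactly one if the remainder is multiplied by a logarithm. Examples show that the term $\sqrt{a/m}$ is needed in both directions, and that both conclusions fail for dependent inputs.

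## 1 Introduction

Generalization bounds for dependent data are usually stated in terms of an effective sample size. If the dependence fades after $a$ steps, then $m$ observations are treated as roughly $m/a$ independent ones. In classification, however, the dependence may come from the labels alone. Items drawn at random may be annotated by someone whose standards drift, or who compares each item with those seen just before and after it.

The standard analysis is based on the independent blocks of Yu [17]. Mohri and Rostamizadeh [12] used them to bound the generalization gap by the Rademacher complexity of $\mu=m/2a$ independent points, and Kuznetsov and Mohri [7] extended this approach to non-stationary processes. In the margin bound of [12], the complexity term is computed from the Gram matrix, which involves only the inputs, while $\mu$ is dictated by the joint process of inputs and labels. This raises two questions. Can dependent labels force the loss in sample size? And how small can the gap be when the labels are arranged to cancel its fluctuations?

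This paper answers both questions. Let $\Phi(S)$ be the gap of a $[0,1]$-valued class on the sample $S$, and let $G_m$ be its expectation for $m$ i.i.d. points with the same marginal. For every stationary process with i.i.d. inputs and binary labels, and for $m=2\mu a$, we show that

$$\tfrac12\,G_m-C\Delta\;\le\;\mathbf E[\Phi(S)]\;\le\;2\,G_m+C\Delta,\qquad \Delta=\sqrt{a/m}+\beta(a),\tag{1}$$

where $C$ is a universal constant. The lower bound is our main result. It applies to each process and each class, so it limits any improvement of [12] in this setting, even one tailored to a particular process. When $G_n$ is of order $\sqrt{d/n}$ and $\beta(a)=0$, the bound of [12] is of order $\sqrt{ad/m}$. By (1), the gap is $O(\sqrt{(a+d)/m})$, and its exact order is $\sqrt{d/m}$ once $d$ is a large multiple of $a$.

Two earlier lines of work found that independent inputs can offset dependent responses. Yang [16] studied minimax regression with dependent errors that are independent of the design. Lazaric and Munos [8] and Rakhlin et al. [13] bounded the online regret for i.i.d. inputs and adversarial labels chosen without access to future inputs. Other results avoid the loss due to blocking under bracketing conditions [3, 4], or for the square loss [18]. To our knowledge, none of these gives a lower bound for each process and class. Truong [15] states such a bound for Markov chains, but an example in Section 4.3 shows that it needs an additional hypothesis.

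Our proofs show that the sample is nearly i.i.d. once its order is forgotten. Related approximations are known for superpositions of point processes [2] and for shuffled independent points with different laws [5]. Here, the points of a block can be strongly dependent, and no condition is placed on the input distribution.

Section 2 defines the scenario. Section 3 shows how dependent points can be replaced by independent ones. Section 4 gives the bounds, their application to kernel classifiers, and the examples.

## 2 Preliminaries

Throughout, $C$ denotes a universal constant whose value may change from line to line.

### 2.1 Processes with Dependent Labels

Let $\mathcal X$ be a standard Borel space and $\mathcal Z=\mathcal X\times\{-1,+1\}$. We consider a stationary process $Z_t=(X_t,Y_t)$ in $\mathcal Z$ and the sample $S=(Z_1,\dots,Z_m)$. We write $Q$ for the law of $Z_t$, $P$ for that of $X_t$, and $q(y|x)$ for the conditional probability of a label under $Q$. The symbol $W_n$ denotes $n$ i.i.d. points with law $Q$, independent of all other variables.

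**Definition 1** (Mixing coefficients). *The coefficient $\beta(a)$ is the total variation distance between the joint law of $(Z_t)_{t\le0}$ and $(Z_t)_{t\ge a}$ and the product of their laws. The coefficient $\beta_X(a)$ is defined likewise for $(X_t)$.*

**Definition 2** (Admissible tuple). *A random tuple of points is* admissible *if each point has law $Q$ and their inputs are mutually independent.*

If the process has i.i.d. inputs, its points at any distinct times form an admissible tuple. Admissibility does not prevent the labels of some points from encoding the inputs of others.

### 2.2 Rademacher Complexity

Let $H$ be a class of measurable functions from $\mathcal Z$ to $[0,1]$, taken to be countable to avoid measurability issues. Let $R(h)=\mathbf E_Q[h]$. For a sample $s=(z_1,\dots,z_n)$, define

$$\Psi(s)=\sup_{h\in H}\sum_{i=1}^n\big(R(h)-h(z_i)\big),\qquad \Phi(s)=\frac{\Psi(s)}n,\qquad G_n=\mathbf E[\Phi(W_n)].$$

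By Jensen's inequality, $G_n$ is non-negative and non-increasing, and $nG_n$ is non-decreasing. With independent uniform signs $\sigma_i$ and the normalization of [12], let

$$\widehat{\mathfrak R}_s(H)=\frac2n\,\mathbf E_\sigma\sup_{h\in H}\Big|\sum_{i=1}^n\sigma_ih(z_i)\Big|,\qquad \mathfrak R_n(H)=\mathbf E\big[\widehat{\mathfrak R}_{W_n}(H)\big].$$

The usual symmetrization inequalities [9] give $G_n\le\mathfrak R_n(H)$. If $H$ is closed under $h\mapsto1-h$, they also give

$$G_n\ge\frac14\mathfrak R_n(H)-\frac1{2\sqrt n}.\tag{2}$$

We will use the contraction inequality with an offset [11]: for real numbers $g_{y,t}$ and $\pi_y$, with $y$ ranging over a finite set,

$$\mathbf E_\sigma\max_y\Big\{\sum_t\sigma_t|g_{y,t}|-\pi_y\Big\}\le\mathbf E_\sigma\max_y\Big\{\sum_t\sigma_tg_{y,t}-\pi_y\Big\}.\tag{3}$$

## 3 Proof Components

Our proofs follow Lindeberg's method of replacing points by independent ones, one at a time. The cost of a replacement is determined by how well the point can be predicted from the rest of the sample. A predictor that knows its neighbors may do very well. We will show that one that sees only an unordered sample cannot.

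### 3.1 Independent Blocks and Unordered Samples

We use the following coupling, which extends $\beta$-mixing to several blocks.

**Lemma 1** (Berbee [1]). *Let $U_1,\dots,U_c$ be blocks of a stationary process, each starting at least $a$ steps after the previous one ends. On an extended probability space, there are independent $U_1^*,\dots,U_c^*$ such that $U_1^*=U_1$, each $U_i^*$ has the law of $U_i$, and $\Pr[U_i^*\ne U_i]\le\beta(a)$.*

**Definition 3** (Unordered distance). *For random samples $A,B$ of the same size, let*

$$\operatorname{dist}(A,B)=\sup_F\big|\mathbf E F(A)-\mathbf E F(B)\big|,$$

*where $F$ ranges over the measurable symmetric functions that change by at most $1$ when one point is changed.*

This distance satisfies the triangle inequality. It does not increase when an independent sample is appended to both arguments. It is also at most the expected number of differing points in any coupling. Both $\Psi$ and $\frac n2\widehat{\mathfrak R}_s(H)$ are valid choices of $F$.

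### 3.2 Labels Planted in an Independent Sample

We first bound the influence of an adversary who chooses the labels on a random set of positions. All maxima below are over labels of positive probability.

**Lemma 2.** *Let $Y_1,\dots,Y_N$ be independent signs with laws $q_1,\dots,q_N$. Let $T$ contain each index independently with probability $\theta$. Then, for any $f\colon\{-1,+1\}^N\to\mathbb R$,*

$$\mathbf E_T\max_{y_T}\Big\{\mathbf E_Yf(y_T,Y_{T^c})-\sum_{j\in T}\frac{\theta}{q_j(y_j)}\Big\}\le\log\mathbf E\,e^{f(Y)}.$$

*Proof.* We use induction on $N$, the case $N=0$ being trivial. Define two functions of the last $N-1$ signs:

$$A=\mathbf E_{Y_1}f(Y_1,\cdot),\qquad B=\max_y\{f(y,\cdot)-\theta/q_1(y)\}.$$

Given $1\notin T$, the left-hand side is the same expression for $A$. Given $1\in T$, it is at most that expression for $B$, as we see by moving the maximum over $y_1$ inside $\mathbf E_Y$. By induction and concavity, it is thus bounded by

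$$(1-\theta)\log\mathbf E e^A+\theta\log\mathbf E e^B\le\log\mathbf E\big[(1-\theta)e^A+\theta e^B\big].$$

It remains to show that $(1-\theta)e^A+\theta e^B\le\mathbf E_{Y_1}e^f$ when the last $N-1$ signs are fixed. Subtracting a constant, we may assume $A=0$. Let $y$ attain the maximum in $B$, and set $p=q_1(y)$, $t=\theta/p$ and $u=f(y,\cdot)=B+t$. Then

$$e^u\ge(1+t)e^B\ge1+B+te^B,$$

so $e^u-1-u\ge t(e^B-1)$. Since $e^f-1-f\ge0$,

$$\mathbf E_{Y_1}e^f=1+\mathbf E_{Y_1}[e^f-1-f]\ge1+p(e^u-1-u)\ge1+\theta(e^B-1).\qquad\square$$

For a symmetric function $f$ on $\mathcal Z^N$ and $u\in\mathcal Z^j$, write $f_j(u)=\mathbf Ef(u,W_{N-j})$. We identify $u$ with the pair $(x,y)$ formed by its inputs and its labels.

**Lemma 3.** *Let $f$ be bounded and symmetric on $\mathcal Z^N$, with $\mathbf Ef(W_N)=0$. Let $1\le\ell\le N$ and $\pi(x,y)=\frac\ell N\sum_{i=1}^\ell1/q(y_i|x_i)$. Then*

$$\mathbf E_{x\sim P^\ell}\max_y\{f_\ell(x,y)-\pi(x,y)\}\le2\log\mathbf Ee^{f(W_N)}+\frac{2\ell^2}N.$$

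*Proof.* Set $\theta=\ell/N$ and

$$v_j=2\theta j+\mathbf E_{x\sim P^j}\max_y\Big\{f_j(x,y)-\sum_{i=1}^j\frac\theta{q(y_i|x_i)}\Big\}.$$

We have $v_0=0$. Also $v_{j+1}\ge v_j$: keep the optimal first $j$ labels, draw the last one from $q(\cdot|x_{j+1})$, and use $\mathbf E_Q[1/q(y|x)]\le2$.

Apply Lemma 2 conditionally on $N$ i.i.d. inputs. By the symmetry of $f$ and Jensen's inequality,

$$\mathbf E[v_{|T|}]\le\log\mathbf Ee^{f(W_N)}+2\theta\ell.$$

If the mean of a binomial variable is an integer, it is also a median [6]. Hence $\Pr[|T|\ge\ell]\ge1/2$ and $v_\ell\le2\mathbf E[v_{|T|}]$. Subtracting $2\theta\ell$ gives the result. $\square$

### 3.3 Prediction from an Unordered Sample

In the next lemma, each block has a visible part $U$ and a hidden part $V$. The predictor receives all the visible parts, mixed with an independent sample.

**Lemma 4.** *Let $(U^i,V^i)$, $1\le i\le c$, be i.i.d. admissible tuples, where $U^i$ has $\ell\ge0$ points and $V^i$ has $k\ge1$ points. Let $n\ge1$, let $\phi(z;s)\in[0,1]$ be measurable and symmetric in $s$, and put $\hat\phi(z)=\phi(z;U^1,\dots,U^c,W_n)$. Then, for each $i$,*

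$$\Big|\mathbf E\Big[\frac1k\sum_{z\in V^i}\hat\phi(z)-\int\hat\phi\,dQ\Big]\Big|\le\frac1{\sqrt c}+\frac{16\,\ell}{\sqrt{kn}}.$$

*Proof.* The case $\ell=0$ is trivial, and by symmetry we may take $i=1$. Write $U=U^1$, let $\xi_1,\dots,\xi_k$ be the inputs of $V^1$, and define

$$g_u(z)=\mathbf E\phi(z;u,U^2,\dots,U^c,W_n)-\mathbf E\hat\phi(z).$$

Each point of $V^1$ has law $Q$. The quantity to be bounded is therefore

$$\Big|\mathbf E\frac1k\sum_{z\in V^1}g_U(z)\Big|\le\sum_{e=\pm1}\mathbf E\frac1k\sum_{t=1}^k|g_U(\xi_t,e)|.\tag{4}$$

For fixed $z$, the variables $g_{U^1}(z),\dots,g_{U^c}(z)$ are the projections of $\hat\phi(z)-\mathbf E\hat\phi(z)$ on mutually orthogonal subspaces. Bessel's inequality gives $c\,\mathbf E[g_U(z)^2]\le1/4$.

Fix $e$, abbreviate $g_u(\xi,e)$ to $g_u(\xi)$, and let $P|g_u|=\int|g_u|\,dP$. We have just seen that $\mathbf E\,P|g_U|\le1/(2\sqrt c)$. In view of (4), it suffices to prove that

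$$D:=\mathbf E\sum_{t=1}^k\big(|g_U(\xi_t)|-P|g_U|\big)\le8\ell\sqrt{k/N},\qquad N=\ell+n.$$

The labels of $U$ may depend on $\xi$, but its inputs $x$ do not. We therefore maximize over the labels. Let $\pi$ be as in Lemma 3, so that $\mathbf E\pi(U)\le2\ell^2/N$. For any $\lambda>0$,

$$
\begin{aligned}
\lambda D-\frac{4\ell^2}N
&\le\mathbf E\max_y\Big\{\lambda\sum_t\big(|g_{x,y}(\xi_t)|-P|g_{x,y}|\big)-2\pi(x,y)\Big\}\\
&\le2\,\mathbf E\max_y\Big\{\lambda\sum_t\sigma_t|g_{x,y}(\xi_t)|-\pi(x,y)\Big\}&&\text{(symmetrization given }x)\\
&\le2\,\mathbf E\max_y\Big\{\lambda\sum_t\sigma_tg_{x,y}(\xi_t)-\pi(x,y)\Big\}.&&\text{(by (3))}
\end{aligned}
$$

Now fix $\xi$ and $\sigma$. For $s\in\mathcal Z^N$, define

$$\psi_t(s)=\mathbf E_{U^2,\dots,U^c}\,\phi\big((\xi_t,e);s,U^2,\dots,U^c\big),\qquad f(s)=\lambda\sum_t\sigma_t\Big(\psi_t(s)-\int\psi_t\,dQ^N\Big).$$

The function $f$ is symmetric and centered. Moreover, $f_\ell(x,y)$ differs from $\lambda\sum_t\sigma_tg_{x,y}(\xi_t)$ by a term that does not depend on $(x,y)$ and has mean zero in $\sigma$. Since $\psi_t\in[0,1]$, Jensen's inequality and $\cosh u\le e^{u^2/2}$ give

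$$\mathbf E_\sigma\log\mathbf E_{W_N}e^{f(W_N)}\le\lambda^2k/2.$$

Lemma 3 then yields $\lambda D\le2\lambda^2k+8\ell^2/N$. The choice $\lambda=2\ell/\sqrt{kN}$ completes the proof. $\square$

By conditioning, the lemma also holds when $\phi$ depends on additional independent variables.

### 3.4 Replacement by Independent Points

**Proposition 1.** *Let $B^1,\dots,B^c$ be i.i.d. admissible tuples of length $\ell$, and let $n\ge c\ell$. Fix $k$ of the $\ell$ positions. Let $\bar B^i$ be obtained from $B^i$ by replacing the points in these positions with fresh independent draws from $Q$. Then*

$$\operatorname{dist}\big((B^1,\dots,B^c,W_n),(\bar B^1,\dots,\bar B^c,W_n)\big)\le68\sqrt{kc\ell}.$$

*Proof.* Let $F$ be as in Definition 3. Since $F$ is symmetric, we may first permute the $k$ selected points of each tuple uniformly at random. In round $j=1,\dots,k$, replace the $j$th selected point of $B^1,\dots,B^c$ in turn.

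Consider the step that treats $B^i$ in round $j$. For $i'\le i$, let $V^{i'}$ consist of the first $j$ selected points of $B^{i'}$, and $U^{i'}$ of its other points. Apart from the point being replaced, the current sample consists of $U^1,\dots,U^i,W_n$ and of points independent of $(B^1,\dots,B^i,W_n)$.

Fix $z_0\in\mathcal Z$ and apply Lemma 4 to these $i$ tuples, with

$$\phi(z;\cdot)=\tfrac12\big(1+F(z,\cdot)-F(z_0,\cdot)\big).$$

The points of $V^i$ are exchangeable given $U^i$. The step therefore changes $\mathbf EF$ by at most $2/\sqrt i+32\ell/\sqrt{jn}$. Summing over $i$ and $j$ gives

$$4k\sqrt c+64c\ell\sqrt{k/n}\le68\sqrt{kc\ell}.\qquad\square$$

The auxiliary sample $W_n$ can be supplied by points that have already been replaced. To do so, we split $\mu$ blocks into consecutive groups of sizes

$$c_0=1,\qquad c_j=\min(2^{j-1},\mu-2^{j-1})\quad\text{for }1\le j\le\lceil\log_2\mu\rceil.\tag{5}$$

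Each group after the first is no larger than the union of the preceding ones, and $\sum_j\sqrt{c_j}\le C\sqrt\mu$.

**Corollary 1.** *If $B^1,\dots,B^\mu$ are i.i.d. admissible tuples of length $\ell$, then*

$$\operatorname{dist}\big((B^1,\dots,B^\mu),W_{\mu\ell}\big)\le C\ell\sqrt\mu.$$

*Proof.* Replace the first group in (5) outright, at cost $\ell$. Replace the other groups in order, using Proposition 1 with $k=\ell$ and with the preceding groups as the auxiliary sample. Group $j$ costs at most $68\ell\sqrt{c_j}$. $\square$

## 4 Generalization Bounds for Dependent Labels

### 4.1 General Bounds

Upper bounds can treat odd and even blocks separately. A lower bound must also show that these two parts of the sample do not cancel. Lemma 4 provides this as well.

**Theorem 1** (Lower bound). *Let the process be stationary with i.i.d. inputs and binary labels, and let $H$ take values in $[0,1]$. Then, for all integers $1\le a\le m$ and $L\ge1$,*

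$$\mathbf E[\Phi(S)]\ge\frac L{L+1}\,G_m-C\Big(\sqrt{La/m}+\beta(a)\Big).$$

*In particular, if $H$ is closed under $h\mapsto1-h$, then $\mathbf E[\Phi(S)]\ge\frac18\mathfrak R_m(H)-C\Delta$.*

*Proof.* By monotone convergence, we may assume that $H$ is finite. Ties between maximizers are broken by a fixed order on $H$. Let $A=La$ and $\beta=\beta(a)$.

Consider a stretch $\Gamma=(U_1,V_1,\dots,V_{c-1},U_c)$ of the process, made of blocks $U_i$ of length $A$ and gaps $V_i$ of length $a$. Let $W=W_n$ with $n\ge cA$, and let $O$ be any sample independent of $(\Gamma,W)$. We claim that

$$\mathbf E\Psi(\Gamma,W,O)\ge\mathbf E\Psi(W_{cA+n},O)-C\big(A\sqrt c+cA\beta\big).\tag{6}$$

Write $h[s]=\sum_{z\in s}(R(h)-h(z))$ and $U=(U_1,\dots,U_c)$. Define

$$\kappa(h;u,u')=\mathbf E\big[h[V_1]\mid U_1=u,U_2=u'\big],$$

$$\Theta(U)=\max_h\Big\{h[U,W,O]+\sum_{i<c}\kappa(h;U_i,U_{i+1})\Big\}.$$

*Step 1: averaging the gaps.* Let $\hat h$ attain $\Theta(U)$. The variable $\hat h[V_i]-\kappa(\hat h;U_i,U_{i+1})$ has absolute value at most $a$. It is a function of $(W,O)$ and of the three blocks

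$$(U_1,\dots,U_{i-1}),\qquad(U_i,V_i,U_{i+1}),\qquad(U_{i+2},\dots,U_c).$$

Its mean would be zero if these blocks were independent. By Lemma 1, its mean is thus at least $-4a\beta$. Evaluating the supremum in $\Psi$ at $\hat h$ gives

$$\mathbf E\Psi(\Gamma,W,O)\ge\mathbf E\Theta(U)-4ca\beta.$$

*Step 2: making the blocks independent.* Let $U^*$ be given by Lemma 1, independently of $(W,O)$. Changing one block changes $\Theta$ by at most $A+2a$. Hence

$$\mathbf E\Theta(U)\ge\mathbf E\Theta(U^*)-3cA\beta.$$

*Step 3: removing the gaps.* Let $h^*$ attain $\Psi(U^*,W,O)$. It is a symmetric function of these points. For odd $i<c$, draw $V_i^*$ independently from the conditional law of a gap given its neighbors $(U_i^*,U_{i+1}^*)$.

The resulting triples are i.i.d. and admissible. Apply Lemma 4 to them, with visible parts $(U_i^*,U_{i+1}^*)$, hidden parts $V_i^*$, and $\hat\phi=h^*$. Summing over the triples gives

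$$\Big|\sum_{i<c,\ i\text{ odd}}\mathbf E\,\kappa(h^*;U_i^*,U_{i+1}^*)\Big|\le a\sqrt c+32cA\sqrt{a/n}\le33A\sqrt c.$$

The same argument applies to even $i$. Evaluating the maximum in $\Theta$ at $h^*$, we obtain

$$\mathbf E\Theta(U^*)\ge\mathbf E\Psi(U^*,W,O)-66A\sqrt c.$$

Proposition 1 with $k=\ell=A$ now replaces $U^*$ by i.i.d. points, at cost $68A\sqrt c$. This proves (6).

*Step 4: combining the groups.* Let $\mu=\lfloor m/(A+a)\rfloor$. The theorem is trivial if $\mu=0$. Otherwise, cut $S$ into $\mu$ blocks, each followed by a gap, and group the blocks as in (5).

Delete the leftover points and the last gap of each group. This changes $\Psi$ by at most $CA\sqrt\mu$. Make the groups independent by Lemma 1, at cost $m\beta$, and replace the first one by i.i.d. points, at cost $A$. Then apply (6) to the other groups in order, with the earlier groups as $W$ and the later ones as $O$. This yields

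$$\mathbf E\Psi(S)\ge\mu A\,G_{\mu A}-C\big(A\sqrt\mu+m\beta\big).$$

The first assertion follows from $G_{\mu A}\ge G_m$, $\mu A\ge\frac L{L+1}m-A$ and $A\sqrt\mu\le\sqrt{Am}$. For the second, take $L=1$ and use (2). $\square$

The next theorem shows that this lower bound is attained up to a constant factor. It also covers dependent inputs, for which the effective sample size is governed by $\beta_X$. Let $m=2\mu a$, cut $S$ into blocks of length $a$, and let $S_0$ consist of the odd blocks. If $b$ divides $a$, let $S^b$ consist of every $b$th point of $S_0$.

**Theorem 2** (Upper bound). *Let the process be stationary with binary labels, and let $H$ take values in $[0,1]$. If $m=2\mu a$ and $b$ divides $a$, then*

$$\mathbf E[\Phi(S)]\le G_{m/2b}+2\beta_X(b)+\beta(a)+C/\sqrt\mu.$$

*Moreover, let $\delta<1$ satisfy $\delta'=\delta-3(\mu-1)\beta(a)>0$. With probability at least $1-\delta$, for all $h\in H$,*

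$$R(h)\le\frac1m\sum_{t=1}^mh(Z_t)+\widehat{\mathfrak R}_{S^b}(H)+6\beta_X(b)+C\sqrt{\frac{\log(3/\delta')}\mu}.$$

*Proof.* Let $n=m/2b$, and let $\widetilde S_0$ and $\widetilde S^b$ be the versions of $S_0$ and $S^b$ with independent blocks. Within each block of $\widetilde S^b$, apply Lemma 1 to the individual inputs, keep the labels, and permute the points at random.

Each point is altered with probability at most $\beta_X(b)$. The new blocks are admissible for a law $Q'$ within total variation $\beta_X(b)$ of $Q$. Applying Corollary 1 to $Q'$ and then coupling $Q'$ with $Q$ gives

$$\operatorname{dist}(\widetilde S^b,W_n)\le n\eta,\qquad\eta=C/\sqrt\mu+2\beta_X(b).$$

The sample $\widetilde S_0$ is a union of $b$ samples distributed as $\widetilde S^b$. Therefore,

$$\mathbf E\Phi(\widetilde S_0)\le\mathbf E\Phi(\widetilde S^b)\le G_n+\eta\le\mathfrak R_n(H)+\eta\le\mathbf E\widehat{\mathfrak R}_{\widetilde S^b}(H)+3\eta.$$

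By convexity and Lemma 1, $\mathbf E\Phi(S)\le\mathbf E\Phi(\widetilde S_0)+\beta(a)$. This proves the first assertion.

For the second, Proposition 2 of [12] states that

$$\Pr\big[\Phi(S)>\mathbf E\Phi(\widetilde S_0)+\epsilon\big]\le2e^{-2\mu\epsilon^2}+2(\mu-1)\beta(a).$$

One block changes $\widehat{\mathfrak R}_{\widetilde S^b}(H)$ by at most $2/\mu$. McDiarmid's inequality and Lemma 1 thus give

$$\Pr\big[\mathbf E\widehat{\mathfrak R}_{\widetilde S^b}(H)>\widehat{\mathfrak R}_{S^b}(H)+2\epsilon\big]\le e^{-2\mu\epsilon^2}+(\mu-1)\beta(a).$$

A union bound with $\epsilon=\sqrt{\log(3/\delta')/(2\mu)}$ completes the proof. $\square$

The choice $b=a$ gives the complexity term of [12]. For i.i.d. inputs we can take $b=1$, and (1) follows from $G_{m/2}\le2G_m$. At the price of a logarithm, the constants in (1) can both be replaced by one.

**Theorem 3** (Comparison with an i.i.d. sample). *Under the assumptions of Theorem 1,*

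$$\operatorname{dist}(S,W_m)\le Cm\Delta\log(2m/a).$$

*In particular, $|\mathbf E[\Phi(S)]-G_m|\le C\Delta\log(2m/a)$.*

*Proof.* Let $m_j=(2^j-1)a$ and $\epsilon_j=\sqrt{am_j}+m_j\beta(a)$. Let $\Gamma_j$ be a stretch of the process of length $m_j$. It consists of two stretches of length $m_{j-1}$ and $a$ middle points. We first show that, for $J\ge1$,

$$\operatorname{dist}\big((\Gamma_J,W_{m_J}),W_{2m_J}\big)\le68J\epsilon_J.\tag{7}$$

We proceed through stages $j=J,\dots,1$. At the start of stage $j$, the sample consists of $2^{J-j}$ independent copies of $\Gamma_j$, of total length at most $m_J$, and of at least $m_J$ i.i.d. points. Proposition 1 replaces the middle points of all copies, at cost $68\sqrt{am_J}$. Lemma 1 then makes their halves independent, at cost $m_J\beta(a)$. After stage 1, all points are i.i.d., which proves (7).

Now let $e_j=\operatorname{dist}(\Gamma_j,W_{m_j})$, so that $e_1\le a$. In $\Gamma_{j+1}$, replace the middle points outright and make the halves independent. Then replace the first half, and use it as the auxiliary sample in (7). We obtain

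$$e_{j+1}\le a+m_j\beta(a)+e_j+68j\epsilon_j.$$

Since $\epsilon_{j+1}\ge\sqrt2\,\epsilon_j$, it follows that $e_j\le Cj\epsilon_j$.

Finally, the binary expansion of $\lfloor m/a\rfloor$ cuts $S$ into stretches of distinct lengths $m_j$, each followed by $a$ points, with fewer than $a$ points left over. Replace all points outside these stretches, make the stretches independent, and sum the bounds on $e_j$. $\square$

For algebraic mixing, $\beta(a)\le\beta_0a^{-r}$, the choice $a=\lceil m^{1/(2r+1)}\rceil$ gives $\Delta=O(m^{-r/(2r+1)})$. For geometric mixing, we can take $\Delta=O(\sqrt{\log m/m})$. With i.i.d. inputs, the ratio $\mathbf E[\Phi(S)]/G_m$ tends to one whenever $G_m/(\Delta\log m)\to\infty$, even if the class changes with $m$.

### 4.2 Classification

Let $K$ be a measurable positive definite kernel with a separable Hilbert space, and let $\mathbf K$ be its Gram matrix on $S$. For $\rho>0$, let $\varphi_\rho(u)=\min\{1,(1-u/\rho)_+\}$ and define

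$$\Phi_\rho(S)=\sup_{\|f\|_K\le1}\Big\{\Pr_Q[yf(x)\le0]-\frac1m\sum_{t=1}^m\varphi_\rho(Y_tf(X_t))\Big\}.$$

We will also use the class $H_d$ of zero-one losses of all classifiers on $[d]=\{1,\dots,d\}$. When $Q$ is uniform on $[d]\times\{-1,+1\}$ and $d\le m$, this class satisfies

$$\Phi(S)=\frac1{2m}\sum_{x=1}^d\Big|\sum_{t\in[m]:\,X_t=x}Y_t\Big|,\qquad\frac14\sqrt{\frac dm}\le G_m\le\frac12\sqrt{\frac dm}.\tag{8}$$

Indeed, for i.i.d. points each inner sum has second moment $m/d$ and fourth moment at most $4(m/d)^2$. Both bounds then follow from Hölder's inequality.

**Corollary 2** (Margin bounds). *Let the process be stationary with i.i.d. inputs and binary labels.*

*(i) With $m=2\mu a$ and $\delta'$ as in Theorem 2, with probability at least $1-\delta$,*

$$\Phi_\rho(S)\le\frac{8\sqrt{\operatorname{Tr}[\mathbf K]}}{\rho m}+C\sqrt{\frac{\log(3/\delta')}\mu}.$$

*(ii) Let $m^{-1/2}\le\rho\le1$, $d=\lfloor\rho^{-2}\rfloor$ and $K(x,x')=1_{x=x'}$ on $[d]$. For every such process with uniform marginal $Q$, and every $1\le a\le m$,*

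$$\mathbf E[\Phi_\rho(S)]\ge\frac{\sqrt{\operatorname{Tr}[\mathbf K]}}{12\rho m}-C\Delta.$$

*Proof.* For (i), let $H$ consist of the functions $\varphi_\rho(yf(x))$, with $f$ in a countable dense subset of the unit ball. Let $n=m/2$. The contraction inequality [9] for $\varphi_\rho-1$ and the Cauchy–Schwarz inequality give

$$\widehat{\mathfrak R}_{S_0}(H)\le\frac{4\sqrt{\operatorname{Tr}[\mathbf K]}}{\rho n}+\frac2{\sqrt n}.$$

Apply Theorem 2 with $b=1$. The resulting bound on the expected $\varphi_\rho$-loss extends to the whole ball by continuity, and this loss dominates the classification error.

For (ii), every $f\colon[d]\to\{-\rho,+\rho\}$ has norm at most one, and its $\varphi_\rho$-loss is its zero-one loss. Thus $\Phi_\rho(S)$ is at least the gap of $H_d$. Apply Theorem 1 with $L=1$, using (8), $d\ge1/(2\rho^2)$ and $\operatorname{Tr}[\mathbf K]=m$. $\square$

The trace term in Theorem 3 of [12] is $8a\sqrt{\operatorname{Tr}[\mathbf K]}/(\rho m)$. For i.i.d. inputs, part (i) removes the factor $a$. Part (ii) shows that the resulting order cannot be improved in general, however the labels are arranged.

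### 4.3 Tightness

The following examples show that the term $\sqrt{a/m}$ and the assumption on the inputs are both needed. They use the window minimum of [14].

**Proposition 2.** *Let $1\le b\le m$. There are stationary processes with the following properties.*

*(i) For any prescribed $Q$ and $H$: the marginal is $Q$, $\beta(b)=0$, and $\mathbf E[\Phi(S)]\ge\frac12G_{\lfloor6m/b\rfloor}$.*

*(ii) The inputs are i.i.d., $\beta(b)=0$, and for $H_1$ we have $\mathbf E[\Phi(S)]\ge\frac1{20}\sqrt{b/m}$ and $G_m\le1/(2\sqrt m)$.*

*(iii) For any prescribed $d\le m$: the inputs are i.i.d., $Q$ is uniform, $\beta(2b)=0$, and for $H_d$ we have $\mathbf E[\Phi(S)]\le\sqrt{12d/b}\;G_m$.*

*(iv) We have $\beta(b)=0$, and for some class $H$ we have $G_m=1/2$ and $\widehat{\mathfrak R}_S(H)\ge1/\sqrt{2b}$ almost surely, but $\mathbf E[\Phi(S)]\le3/(2b)$.*

*Proof.* Let $(\omega_s)$ be i.i.d. uniform on $[0,1]$, and let $J_t$ minimize $\omega_s$ over $t\le s<t+b$. The sequence $(J_t)$ is non-decreasing, its constant runs have length at most $b$, and $\Pr[J_{t+1}\ne J_t]=2/(b+1)$. The number $\nu$ of runs meeting $[m]$ therefore satisfies $\mathbf E\nu\le3m/b$. The i.i.d. sequences introduced below are independent of each other and of $\omega$. We write $(\zeta_s)$ for i.i.d. uniform signs.

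(i) Let $(Z'_s)$ be i.i.d. with law $Q$, and set $Z_t=Z'_{J_t}$. Given $\omega$, the empirical measure is a weighted average of $\nu$ i.i.d. points. Averaging over permutations of the weights gives $\mathbf E[\Phi(S)\mid\omega]\ge G_\nu$ by convexity. Finally, $\Pr[\nu\le6m/b]\ge1/2$.

(ii) Apply (i) and (8) with $d=1$. The inputs are constant, hence i.i.d.

(iii) Let $(X_t)$ be i.i.d. uniform on $[d]$, and set

$$Y_t=\zeta_{J_t}(-1)^{|\{s<t:\ J_s=J_t,\ X_s=X_t\}|}.$$

The point $Z_t$ depends only on underlying variables with indices in $(t-b,t+b)$, so $\beta(2b)=0$. Within a run, the labels attached to a given input alternate. Given $(X,\omega)$, each inner sum in (8) is thus a sum of at most $\nu$ independent uniform signs. Hence $\mathbf E[\Phi(S)]\le\frac d{2m}\sqrt{3m/b}$, and we conclude by (8).

(iv) Let $(\xi_s)$ be i.i.d. uniform on $[0,1)$, and set $X_t=\xi_{J_t}$ and $Y_t=\zeta_{J_t}(-1)^{J_t-t}$. Let $H$ consist of the zero-one losses of all dyadic step classifiers. These classifiers shatter every finite set, so $G_m=1/2$.

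The labels alternate within each run, so $\Phi(S)\le\nu/(2m)$. If the runs have lengths $n_j\le b$ within $[m]$, Khintchine's inequality gives

$$\widehat{\mathfrak R}_S(H)\ge\frac1m\sum_j\sqrt{n_j/2}\ge\frac1{\sqrt{2b}}.\qquad\square$$

Part (i) shows that the sample size $m/2b$ in Theorem 2 is optimal up to constants. Part (ii) shows that $\sqrt{a/m}$ cannot be replaced by a term of smaller order in the upper bound of (1).

Part (iii) shows the same for the lower bound, whatever positive constant multiplies $G_m$. Indeed, take $a=2b$ large and $d=\lfloor\epsilon^2b/12\rfloor$. Then $\mathbf E[\Phi(S)]\le\epsilon G_m$, while $G_m$ is of order $\epsilon\sqrt{a/m}$.

Part (iv) shows that Theorem 1 fails for dependent inputs. That process is a function of the Markov chain $(\omega_s,\xi_s,\zeta_s)_{t\le s<t+b}$, which mixes exactly in $b$ steps. Fixing a large $b$ and letting $m\to\infty$ shows that a bounded mixing time alone cannot give a lower bound by a universal multiple of $\mathbf E\widehat{\mathfrak R}_S(H)$ with a vanishing remainder. The lower bound stated in [15, Lemma 1] therefore needs an additional hypothesis.

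## 5 Conclusion

For stationary mixing processes with i.i.d. inputs and binary labels, the complexity term of the bounds of Mohri and Rostamizadeh can be reduced to its i.i.d. order, and no further, up to an additive $O(\sqrt{a/m}+\beta(a))$. This holds for each process and each bounded class. A larger loss requires dependence among the inputs. We do not know whether the logarithm in Theorem 3 is necessary. Also, although the term $\sqrt{a/m}$ is optimal, our bounds use the mixing coefficient at a single lag, and we do not claim that the resulting exponent $r/(2r+1)$ is optimal under algebraic mixing.
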